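# Codebook Utilization and the Advantage of Vector Quantization: Sharp Bounds for Optimal Product and Scalar Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang et al. (2026) argue that codebook utilization is a poor guide to quantization quality, and they separate vector quantization (VQ) from product and scalar quantization (PQ, SQ) by a power of the codebook size. We determine how far such a separation can go when the product codebook is well used. We consider squared error, any source with finite second moment, and $M$ fixed blocks of dimension $b$, with $d=Mb$. Utilization $\mathrm U$ is token perplexity divided by the composite codebook size $K$.

Suppose a product quantizer minimizes distortion plus a positive multiple of $\ln K$. We prove that every $N$-point vector quantizer matching its distortion satisfies
$$K/N\le \mathrm U^{-(1+b/2)}\,(70\ln (eN))^{d/2}.$$
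For $M\ge2$, both factors are attained simultaneously, up to a constant depending on $d$. Hence every power-law separation between VQ and PQ forces these optimal product codebooks to collapse.

Optimality at a fixed $K$ gives a much weaker guarantee. For such quantizers with $n$ codewords per block and $\mathrm U=1$, where $M,n\ge2$, the largest distortion ratio against VQ with $\lfloor K/2\rfloor$ codewords is $\Theta(M\min\{b,n\}^2K^{1-1/M})$, with absolute constants.

## 1 Introduction

Discrete tokenizers are commonly judged by their quantization error and by how well they use their codebooks. Fang et al. [FMY+26] make the case that the error is the more basic quantity. They prove that an optimal vector quantizer uses every codeword under mild conditions, and that using every codeword does not imply optimality. They also exhibit a source on which VQ has a better distortion exponent than PQ and SQ.

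On that source, however, a product quantizer with $n$ codewords in each of $M$ blocks uses at most $Mn$ of its $n^M$ composite codewords. The separation comes with severe codebook collapse. In their experiments, by contrast, the best product quantizers use the whole codebook and come close to VQ. We ask whether the separation can be strengthened to hold without collapse.

First, we consider product quantizers on the lower convex hull of the PQ distortion–rate curve, which we call *Lagrangian-optimal*. At equal distortion, VQ saves at most $1+b/2$ bits for each bit by which the token entropy falls short of the nominal rate, plus a term logarithmic in the rate. The source may be discrete, singular or heavy-tailed.

Second, we deduce that no source separates the distortion exponents of VQ and PQ while keeping these quantizers well utilized.

Third, we consider quantizers that are optimal only for their own codebook size. Here a polynomial gap survives even under exactly uniform usage, and we find its order.

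Our contributions are the following.

1. **A sharp bound on the VQ advantage in terms of utilization.** For Lagrangian-optimal PQ, we determine both the power of $\mathrm U$ and the logarithmic correction (Theorem 1).
2. **Separation implies collapse.** A gap in exponents forces polynomially small utilization of Lagrangian-optimal PQ. If their utilization stays bounded below, the rate gap stays bounded (Corollary 2 and Proposition 3).
3. **The worst gap under perfect utilization.** For fixed-size optimal PQ with equal subcodebook sizes, we determine the largest distortion ratio against VQ with half as many codewords, up to absolute constants (Theorem 4).

## 2 Background

### 2.1 Vector, Product, and Scalar Quantization

Let $X=(X_1,\dots,X_M)\in\mathbb R^d$, where $X_m\in\mathbb R^b$ and $\mathbb E\|X\|^2<\infty$. A product quantizer $Q=(Q_1,\dots,Q_M)$ maps block $m$ to the nearest of $n_m$ distinct codewords. SQ is the case $b=1$. The composite size, rate and distortion of $Q$ are
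$$K(Q)=\prod_m n_m,\qquad R(Q)=\ln K(Q),\qquad \mathcal E(Q)=\mathbb E\|X-Q(X)\|^2 .$$

As in [FMY+26], $\mathcal E^*_{\rm PQ}(K)$ is the least distortion over all codebooks and all allocations with $\prod_m n_m\le K$. The least distortion of an unrestricted codebook with at most $N$ points is $\mathcal E^*_{\rm VQ}(N)$. These minima are attained, and each optimal codeword is the mean of its cell [GL00]. We write $K_{\rm PQ}(D)$ and $K_{\rm VQ}(D)$ for the smallest sizes that achieve distortion at most $D$.

The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ depend only on $d$.

### 2.2 Two Notions of Optimality

A product quantizer $Q$ is **fixed-size optimal** if $\mathcal E(Q)=\mathcal E^*_{\rm PQ}(K(Q))$. It is **$\lambda$-optimal** if it minimizes $\mathcal E+\lambda R$ over product quantizers, and **Lagrangian-optimal** if this holds for some $\lambda>0$.

The Lagrangian criterion is the standard one for bit allocation [SG88], and it implies fixed-size optimality. A minimizer exists for every $\lambda>0$, and the minimization separates over blocks.

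### 2.3 Utilization

Let $I=(I_1,\dots,I_M)$ be the index of $Q(X)$, and let $H$ denote entropy in nats. We use the normalized perplexity
$$\mathrm U(Q)=e^{H(I)}/K(Q)\in(0,1].$$
Thus $\mathrm U=1$ exactly when all composite codewords are equally likely.

Fang et al. instead count the fraction of codewords with positive probability. That fraction is at least $\mathrm U$. It equals one for every source of full support, so it cannot detect the collapse studied here.

## 3 Toward a Comparison at Controlled Utilization

Uniform usage alone says little, since a poor quantizer can have equally likely cells. Optimality alone also says little. For the separating source $X=\xi(1,\dots,1)$ of [FMY+26], with $\xi$ uniform on $[-1,1]$, block $m$ cuts the segment into at most $n_m$ intervals. Even an optimal product quantizer therefore uses at most $\sum_m n_m$ composite codewords, and VQ gains by discarding the rest.

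We impose optimality and control utilization together, and ask three questions.

- **(Q1)** How much rate can VQ save at a given utilization?
- **(Q2)** Can the distortion exponents differ without collapse?
- **(Q3)** How large can the distortion gap be under perfect utilization?

## 4 A Utilization Perspective

### 4.1 The Rate Saved by Vector Quantization

**Theorem 1.**

*(a) Let $Q$ be Lagrangian-optimal, with composite size $K$. If $\mathcal E^*_{\rm VQ}(N)\le\mathcal E(Q)$, then*
$$\frac KN\le \mathrm U(Q)^{-(1+b/2)}\,\big(70\ln(eN)\big)^{d/2}.$$

*(b) Fix $M\ge2$, $b\ge1$ and an integer $\kappa\ge1$. There are finitely supported sources, Lagrangian-optimal quantizers $Q$, and arbitrarily large $N$ such that $\mathcal E^*_{\rm VQ}(N)\le\mathcal E(Q)$, the utilization is within a factor of two of $(1+\kappa)^{-M}$, and*
$$\frac KN\ge c_d\,\mathrm U(Q)^{-(1+b/2)}\,(\ln N)^{d/2}.$$

*(c) For $M=2$ and any $b$, there are sources and fixed-size optimal quantizers $Q$, with $\mathrm U(Q)=1$ and arbitrarily large $K$, such that $K_{\rm VQ}(\mathcal E(Q))\le CK^{5/6}$.*

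Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix C. Part (b) shows that neither exponent in (a) can be reduced. Part (c) shows that fixed-size optimality would not suffice in (a).

The difficulty in (a) is that rare inputs can dominate the distortion, which then says little about the size of typical cells. The proof uses optimality to show that any competitor with no larger distortion is close to $Q(X)$ itself. It then uses the spacing of optimal codewords to show that the competitor carries most of the information in the token.

### 4.2 Separation Implies Collapse

**Corollary 2.** *Suppose that, for some $0<d_1<d_2$,*
$$\mathcal E^*_{\rm VQ}(K)\le K^{-2/d_1+o(1)},\qquad \mathcal E^*_{\rm PQ}(K)\ge K^{-2/d_2+o(1)}.$$
*As $\lambda\to0$, the size $K$ of any $\lambda$-optimal product quantizer tends to infinity, and*
$$\mathrm U\le K^{-\frac{2}{b+2}\left(1-\frac{d_1}{d_2}\right)+o(1)}.$$

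See Appendix A for the proof. The collapse in the example of [FMY+26] is therefore shared by every example with a gap in exponents. In the other direction, sustained utilization removes the dependence on $N$ from Theorem 1.

**Proposition 3.** *Suppose that every Lagrangian-optimal product quantizer of $X$ has $\mathrm U\ge u>0$. Then, for every $D>0$,*
$$K_{\rm PQ}(D)\le C_d\,u^{-(1+b/2)}\big(\ln(e/u)\big)^{d/2}\,K_{\rm VQ}(D).$$

See Appendix B for the proof.

### 4.3 The Distortion Gap under Perfect Utilization

At equal size, the distortion ratio can be infinite. On a slightly perturbed grid of $K$ equally likely atoms, VQ is lossless, while the optimal PQ has $\mathrm U=1$ and positive distortion. Giving VQ one bit less makes the ratio finite.

**Theorem 4.** *Let $M,n\ge2$ and $b\ge1$, and put $K=n^M$ and $k=\min\{b,n\}$. Let $\mathcal U$ be the class of sources that have a fixed-size optimal product quantizer with $n$ codewords per block and $\mathrm U=1$.*

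*(a) We have*
$$c\,Mk^2\,\frac Kn\ \le\ \sup_{X\in\mathcal U}\frac{\mathcal E^*_{\rm PQ}(K)}{\mathcal E^*_{\rm VQ}(\lfloor K/2\rfloor)}\ \le\ C\,Mk^2\,\frac Kn .$$
*The lower bound is achieved by finitely supported sources in $[-1,1]^d$.*

*(b) If that quantizer is also Lagrangian-optimal, the ratio is at most $CM^3k^2\ln(K/n)$.*

See Appendices D and E for the proof. For SQ, the order in (a) is $dK^{1-1/d}$. For two blocks of dimension at least $n$, it is $K^{3/2}$.

Two effects produce this order. Rare outliers shared by the blocks give the factor $MK/n$, because VQ represents each outlier with one codeword. Inputs near cell boundaries give the factor $k^2$. An optimal quantizer can have most of its mass within relative distance $O(1/k)$ of a boundary, and VQ can merge such inputs cheaply.

## 5 Conclusion

For Lagrangian-optimal product quantizers in fixed dimension, token perplexity bounds the saving in codebook size available to VQ, up to a polylogarithmic factor. The bound is sharp, and it rules out a separation of exponents without collapse. Under fixed-size optimality alone, polynomial gaps persist at perfect utilization, and Theorem 4 gives their order for equal subcodebook sizes.

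## Appendix A. Proofs of Theorem 1(a) and Corollary 2

Consider an optimal block codebook with codewords $c_i$ and cell probabilities $p_i$. Let $s_i=\min_{j\ne i}\|c_i-c_j\|$ be the *spacing* of $c_i$. Since $c_i$ is the mean of its cell, reassigning that whole cell to the nearest other codeword increases distortion by exactly $p_is_i^2$.

**Lemma 5.** *Let $Q$ be $\lambda$-optimal. Let $Y\in\mathbb R^d$ be jointly distributed with $X$ and take at most $N$ values. Put $\Delta=\mathbb E\|Y-Q(X)\|^2$. Then*
$$\ln\frac{K(Q)}N\le\Big(1+\frac b2\Big)\ln\frac1{\mathrm U(Q)}+\frac d2\ln\Big(2\pi e\Big(\frac14+\frac{\Delta}{M\lambda}\Big)\Big).$$

*Proof.* Put $\delta_m=\ln n_m-H(I_m)$ and $\Delta_m=\mathbb E\|Y_m-Q_m(X_m)\|^2$. We first show that
$$H(I_m\mid Y)\le\frac b2\,\delta_m+\frac b2\ln\Big(2\pi e\Big(\frac14+\frac{\Delta_m}{\lambda}\Big)\Big).\tag{A.1}$$

This is trivial if $n_m=1$, so let $n=n_m\ge2$. Deleting a codeword cannot improve the Lagrangian. Hence
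$$p_is_i^2\ge\lambda\ln\frac n{n-1}\ge\frac\lambda n.\tag{A.2}$$
The open balls about the $c_i$ with radii $r_i=\frac12\sqrt{\lambda/(np_i)}$ are therefore disjoint. Their radii satisfy
$$\mathbb E\,r_{I_m}^2=\frac\lambda4,\qquad \mathbb E\ln r_{I_m}=\frac12\ln\frac\lambda4-\frac{\delta_m}2 .$$

Let $V$ be uniform on the unit ball of $\mathbb R^b$, independent of $(X,Y)$, and put $Z=c_{I_m}+r_{I_m}V$. The unit ball contains a cube of side $2/\sqrt b$, so its volume $v_b$ is at least $(4/b)^{b/2}$. By disjointness, the conditional differential entropy of $Z$ is
$$h(Z\mid Y)=H(I_m\mid Y)+\mathbb E\ln\big(v_br_{I_m}^b\big)\ge H(I_m\mid Y)+\frac b2\ln\frac\lambda b-\frac b2\,\delta_m .$$
Also $\mathbb E\|Z-Y_m\|^2\le\Delta_m+\lambda/4$. The Gaussian maximum-entropy bound gives
$$h(Z\mid Y)\le h(Z-Y_m)\le\frac b2\ln\frac{2\pi e(\Delta_m+\lambda/4)}b .$$
These two estimates prove (A.1).

Finally,
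$$\ln K=\ln(1/\mathrm U)+H(I)\le\ln(1/\mathrm U)+\ln N+\sum_mH(I_m\mid Y).$$
Insert (A.1), use $\sum_m\delta_m\le\ln K-H(I)=\ln(1/\mathrm U)$, and apply concavity of the logarithm. ∎

**Proof of Theorem 1(a).** Let $Q$ be $\lambda$-optimal. Let $Y$ be the output of a vector quantizer with at most $N$ values and distortion at most $\mathcal E(Q)$. Define $Z=(Z_1,\dots,Z_M)$ by
$$Z_m=\mathbb E[X_m\mid I_m,Y].$$
The variable $Z_m$ takes at most $n_mN$ values. Using them as the codebook of block $m$ gives a product quantizer with rate at most $R(Q)+M\ln N$ and distortion at most $\mathbb E\|X-Z\|^2$. By $\lambda$-optimality,
$$\mathbb E\|X-Z\|^2\ge\mathcal E(Q)-M\lambda\ln N .$$

Both $Q_m(X_m)$ and $Y_m$ are functions of $(I_m,Y)$. Orthogonality of conditional expectation, applied in each block, gives
$$\mathbb E\|Q(X)-Z\|^2=\mathcal E(Q)-\mathbb E\|X-Z\|^2\le M\lambda\ln N,$$
$$\mathbb E\|Y-Z\|^2=\mathbb E\|X-Y\|^2-\mathbb E\|X-Z\|^2\le M\lambda\ln N .$$
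Thus $\Delta\le4M\lambda\ln N$. Apply Lemma 5, noting that
$$2\pi e\,(1/4+4x)\le70(1+x)\qquad\text{for }x\ge0.\tag{A.3}$$
This proves the claim. ∎

**Proof of Corollary 2.** Let $Q_\lambda$ be $\lambda$-optimal. Since $\mathcal E^*_{\rm PQ}(K)\to0$, we have $\mathcal E(Q_\lambda)\to0$ as $\lambda\to0$. The hypothesis gives $\mathcal E^*_{\rm PQ}(K)>0$ for all $K$, so $K=K(Q_\lambda)\to\infty$. VQ matches $\mathcal E(Q_\lambda)$ with $N\le K^{d_1/d_2+o(1)}$ codewords. Theorem 1(a) then gives $K^{1-d_1/d_2-o(1)}\le\mathrm U^{-(1+b/2)}$. ∎

## Appendix B. Proof of Proposition 3

Put $a=(1+b/2)\ln(1/u)$, and choose an $s$-optimal quantizer $Q_s$ for each $s>0$. The function $J(s)=\min_Q(\mathcal E(Q)+sR(Q))$ is concave, tends to zero as $s\to0$, and has $R(Q_s)$ as a supergradient at $s$. Therefore
$$\mathcal E(Q_\lambda)+\lambda R(Q_\lambda)=\int_0^\lambda R(Q_s)\,ds.\tag{B.1}$$

Fix $\lambda$, and put $x=\mathcal E(Q_\lambda)/(M\lambda)$. For $s<\lambda$, comparing the two optimality inequalities gives $\mathcal E(Q_s)\le\mathcal E(Q_\lambda)$. Hence $\mathbb E\|Q_s(X)-Q_\lambda(X)\|^2\le4M\lambda x$. Apply Lemma 5 to $Q_s$ with $Y=Q_\lambda(X)$, and use (A.3):
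$$R(Q_s)\le R(Q_\lambda)+a+\frac d2\ln\big(70(1+x)\big)+\frac d2\ln\frac\lambda s .$$
Substituting this into (B.1) yields
$$x\le\frac aM+\frac b2+\frac b2\ln\big(70(1+x)\big).$$
Since $\ln(1+x)\le\ln b+(1+x)/b-1$, it follows that
$$x\le x_0:=2a/M+b\ln(70b)+1.$$

Now take $\lambda=D/(Mx_0)$, so that $\mathcal E(Q_\lambda)\le D$. Let $Y$ have $K_{\rm VQ}(D)$ values and distortion at most $D$. Then $\mathbb E\|Y-Q_\lambda(X)\|^2\le4M\lambda x_0$, and Lemma 5 gives
$$K_{\rm PQ}(D)\le K(Q_\lambda)\le e^a\big(70(1+x_0)\big)^{d/2}K_{\rm VQ}(D).\qquad∎$$

## Appendix C. Proof of Theorem 1(b) and (c)

### C.1 Three Building Blocks

Fix a unit vector $\mathbf e\in\mathbb R^b$. The *cost* of part of a distribution is its contribution to the distortion.

**Separated components.** Each block distribution below consists of finitely many finitely supported *components*, translated to mutual distance at least $A$. The number $A$ is chosen last.

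A competing quantizer matters only if its distortion is below a bound independent of $A$. Every atom has a fixed positive probability. For large $A$, such a competitor must therefore give each component its own nonempty set of codewords, and its distortion is the sum of the component costs.

**Grids.** Suppose a component has $q$ atoms of probability $w$ each, at mutual distance at least one. With $q-j$ codewords its cost is at least $wj/4$, because an open ball of radius $1/2$ contains at most one atom.

**Tails.** Let $W=2^t$ with probability $4^{-t}$ for $t=1,\dots,S$, and let $W=0$ otherwise. We *attach a tail* to a one-atom component by adding $\eta W\mathbf e$ to the atom on a subevent of probability $\omega'$, independent of $W$. Its *strength* is $\gamma=\omega'\eta^2$, which can be set freely through $\eta$.

**Lemma 6.** *With one codeword, the optimal cost of a tailed component lies in $[\gamma S/2,\gamma S]$. Allowing $h$ more codewords reduces it by at most $\min\{16\gamma h,\gamma S\}$.*

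*Proof.* We have $\mathbb EW^2=S$ and $\operatorname{Var}W=S-(1-2^{-S})^2\ge S/2$. This proves the first claim.

Place the original atom at zero, and project all codewords onto $\mathbb R\mathbf e$. Compared with reconstruction by zero, a codeword $\eta z\mathbf e$ saves at most
$$\gamma\sum_t\big(2z2^{-t}-z^24^{-t}\big)_+\le2\gamma\sum_{t:\ 0<z2^{-t}<2}z2^{-t}\le8\gamma .$$
So $1+h$ codewords have cost at least $\gamma S-8\gamma(1+h)$. For $h\ge1$ this is at least $\gamma S-16\gamma h$. ∎

### C.2 Proof of Part (b)

Let $g$ be a large integer, and set
$$B=g^b,\quad L=\kappa B,\quad n=B+L,\quad S=\lceil B^{3/2}\rceil,\quad \lambda=\frac\kappa8,\quad \gamma=\frac{\lambda\ln(1+S/n)}{16S}.$$

With probability $1-\omega$, where $0<\omega\le1/2$, let $X$ be uniform on $\{1,\dots,g\}^d$. With probability $\omega$, let $X=(z,\dots,z)$, where $z$ comes from one of $L$ equally likely separated components. One of these is an atom with a tail of length $S$ and strength $\gamma$, and the others are single atoms. All are separated from the grid.

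In each block, let $Q$ use all $B$ grid points and the mean of each other component. Then $K=n^M=(1+\kappa)^Mg^d$.

**Optimality.** After useless codewords are removed, a competitor in one block has $B-j$ codewords on the grid, $1+h$ on the tailed component, and one on each other component. Its distortion exceeds that of $Q$ by at least
$$\frac j{8B}-\min\{16\gamma h,\gamma S\}\ge\frac{\lambda j}L-\lambda\ln\Big(1+\frac hn\Big).$$
Here we used concavity of $\ln(1+h/n)$ for $h\le S$, and monotonicity for $h>S$. Its rate exceeds that of $Q$ by
$$\ln\frac{n-j}n+\ln\Big(1+\frac h{n-j}\Big)\ge-\frac jL+\ln\Big(1+\frac hn\Big).$$
Hence $Q$ is $\lambda$-optimal.

**Utilization.** As $\omega\to0$, the entropy $H(I)$ tends to $d\ln g$. Choose $\omega$ so that $\mathrm U(Q)$ is within a factor of two of $(1+\kappa)^{-M}$.

**The vector quantizer.** By Lemma 6, $\mathcal E(Q)\ge M\kappa\ln(1+S/n)/256$. Put
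$$r=\Big\lfloor\sqrt{\kappa\ln(1+S/n)/(256b)}\Big\rfloor .$$
Cover the grid by cubes of side $r$, and represent all remaining atoms exactly. This gives distortion at most $dr^2\le\mathcal E(Q)$ with $N=\lceil g/r\rceil^d+L+S$ codewords.

Let $g\to\infty$ with $\kappa$ fixed. Then $r^2\sim\kappa(\ln g)/512$. Since $g^d\ge B^2$, we have $N\sim(g/r)^d$. For large $g$, therefore,
$$\frac KN\ge\frac12(1+\kappa)^Mr^d\ge c_d\,(1+\kappa)^{M+d/2}(\ln N)^{d/2}.$$
The claim follows because $M+d/2=M(1+b/2)$. ∎

### C.3 Proof of Part (c)

Let $n=r^3$ for an integer $r\ge2$, and let $(I_1,I_2)$ be uniform on $\{1,\dots,n\}^2$. Block 2 consists of $n$ separated atoms indexed by $I_2$. In block 1, put $X_1=I_1\mathbf e$ when $I_1<n$, and let label $n$ be a separated atom. On the event $I=(n,n)$, attach to that atom a tail with $S=128nr^2$ and $\gamma=1/(64n)$.

Let $Q$ quantize each block by its label, so $\mathrm U(Q)=1$. A competitor of size at most $n^2$ needs $n$ codewords in block 2, and so has at most $n$ in block 1. Moving $h$ of these to the tail loses at least $h/(4n)$ and gains at most $16\gamma h=h/(4n)$. Thus $Q$ is fixed-size optimal, and $\mathcal E(Q)\ge\gamma S/2=r^2$.

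A vector quantizer can group the integers in block 1 into runs of length at most $r$ and represent everything else exactly. Its distortion is at most $r^2$. Its size is at most $(r^2+1)n+S\le130r^5=130K^{5/6}$. ∎

## Appendix D. Proof of the Upper Bounds in Theorem 4

For a point $z$ in the cell of $c_i$, define its *margin*, the distance to the cell boundary, by
$$\mu(z)=\min_{j\ne i}\frac{\|z-c_j\|^2-\|z-c_i\|^2}{2\|c_i-c_j\|}.$$

**Lemma 7.** *Let $c_1,\dots,c_n$, with $n\ge2$, be an optimal codebook for $Z\in\mathbb R^b$ whose cells all have positive probability. Put $k=\min\{b,n\}$. For every $i$ and $t>0$,*
$$\mathbb P\big(\mu(Z)\le t\mid Z\text{ lies in cell }i\big)\le30kt/s_i .$$

*Proof.* We may assume that $t\le s_i/30$. Let $j(z)$ attain the minimum defining $\mu(z)$.

Moving $c_i$ to $c_i+v$ with all assignments fixed adds $p_i\|v\|^2$ to the distortion. We may then reassign each $z$ in cell $i$ to $c_{j(z)}$ whenever this helps. By optimality,
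$$\mathbb E\Big[\big(\|Z-c_i-v\|^2-\|Z-c_{j(Z)}\|^2\big)_+\ \Big|\ \text{cell }i\Big]\le\|v\|^2.\tag{D.1}$$

Take $v=5.4\,tG$, where $G$ is a standard Gaussian vector in the span of the codeword differences. Then $\mathbb E\|v\|^2\le30kt^2$.

Fix $z$ in cell $i$ with $\mu(z)\le t$, and put $\ell=\|c_{j(z)}-c_i\|\ge s_i$. The expression inside the positive part is at least $\zeta-2\ell t$, where $\zeta=-2\langle z-c_i,v\rangle$. The component of $z-c_i$ along $c_{j(z)}-c_i$ is $\ell/2-\mu(z)\ge7\ell/15$. So $\zeta$ is a centered Gaussian with standard deviation at least $5.04\,\ell t$, and
$$\mathbb E(\zeta-2\ell t)_+\ge\mathbb E\big[(\zeta-2\ell t)\mathbf 1_{\zeta>0}\big]\ge\Big(\frac{5.04}{\sqrt{2\pi}}-1\Big)\ell t\ge s_it .$$
Averaging (D.1) over $v$ proves the lemma. ∎

Let $Q$ be the quantizer in Theorem 4, and write $\mathcal E=\mathcal E(Q)$. Put $N=\lfloor K/2\rfloor$, and let $Y$ be the output of an optimal $N$-point vector quantizer, with distortion $D$. We may assume $\mathcal E>D$.

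List the spacings of all $Mn$ block codewords as $s_{(1)}\le\dots\le s_{(Mn)}$, and put
$$\Sigma=\frac1n\sum_{\ell=1}^{Mn}\frac1{s_{(\ell)}}.$$

**Step 1: VQ must cross cell boundaries.** The variable $Q(X)$ is uniform on $K$ values, while $Q(Y)$ takes at most $K/2$ values. Thus $Q(X)\ne Q(Y)$ with probability at least $1/2$. On that event, $\|X-Y\|$ is at least the smallest block margin of $X$.

Every block cell has probability $1/n$. By Lemma 7, the smallest margin is at most $t$ with probability at most $30kt\Sigma$. For $t=1/(120k\Sigma)$, it follows that $\mathbb P(\|X-Y\|>t)\ge1/4$. Hence
$$D\ge\frac c{k^2\Sigma^2}.\tag{D.2}$$

**Step 2: extra codewords reduce distortion.** Put $g=(\mathcal E-D)/(MN)$. In some block $m^*$, the distortion of $Q$ exceeds that of $Y$ by at least $Ng$. This remains true after codewords are deleted from $Q$.

Split this excess according to the value of $Y$. For any $h\le N$, the $h$ largest contributions sum to at least $hg$. Adding the corresponding values of $Y_{m^*}$ as codewords therefore gains at least $hg$.

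**Step 3: few spacings are small.** Join each block codeword to a nearest other codeword of the same block. Each connected component of this graph has at most one cycle, so the graph is 3-colorable.

Among the codewords with the $\ell$ smallest spacings, delete $J=\lceil\ell/3\rceil$ of the same color. Their chosen neighbors survive, so the deletion costs at most $Js_{(\ell)}^2/n$.

Let $j_m$ be the number deleted from block $m$, and put $J'=J-j_{m^*}\ge(J-n)_+$. Within the budget $K$, block $m^*$ may now have
$$\Big\lfloor n\prod_{m\ne m^*}\frac n{n-j_m}\Big\rfloor\ge\big\lfloor ne^{J'/n}\big\rfloor\ge n+J'+\Big\lfloor\frac{J'^5}{120n^4}\Big\rfloor$$
codewords. It currently has $n-j_{m^*}$, so we may add
$$J+\big\lfloor J'^5/(120n^4)\big\rfloor\ge cJ(1+J/n)^4$$
codewords. For this inequality, use the first summand when $J\le2n$, and use $J'\ge J/2$ otherwise.

Since $J\le Mn$, we also have $N\ge n2^{M-1}/3\ge cJ(1+J/n)^4$. Step 2 and fixed-size optimality now give
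$$Js_{(\ell)}^2/n\ge cJ(1+J/n)^4g.$$
Thus $s_{(\ell)}\ge c\sqrt{ng}\,(1+\ell/n)^2$, and
$$\Sigma\le\frac C{\sqrt{ng}}\int_0^\infty\frac{dx}{(1+x)^2}=\frac C{\sqrt{ng}} .$$

By (D.2), $D\ge cng/k^2$. Equivalently, $\mathcal E-D\le CMk^2(N/n)D$, which proves the upper bound in (a).

**Part (b).** If $Q$ is $\lambda$-optimal, (A.2) shows that every spacing is at least $\sqrt\lambda$. Then (D.2) gives $D\ge c\lambda/(Mk)^2$.

The block projections of the values of $Y$ form a product codebook with size at most $N^M$ and distortion at most $D$. Hence
$$\mathcal E-D\le M\lambda\ln(N/n)\le CM^3k^2\ln(K/n)\,D.\qquad∎$$

## Appendix E. Proof of the Lower Bound in Theorem 4

### E.1 An Optimal Quantizer with Most Mass near Its Boundaries

Let $p\ge10^6$ be odd, let $\varepsilon=200/(p-1)$, and let $0\le\vartheta\le0.97$. Take three mutually orthogonal copies of a centered regular simplex with $p$ unit vertices. Denote the vertices by $u_i\in\mathbb R^{3(p-1)}$, with labels $i\in\{0,1,2\}\times\mathbb Z_p$. Distinct vertices have nonpositive inner product.

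A *line of slope $t\in\mathbb Z_p$* is a set $\{(0,z),(1,z+t),(2,z+2t)\}$. The lines of each slope partition the labels. Since $p$ is odd, distinct lines share at most one label.

Let $y_{i,t}$ be the sum of the three vertices on the line of slope $t$ through $i$, and put $\rho_{i,t}=y_{i,t}-u_i$. As $t$ varies, each of the two summands of $\rho_{i,t}$ runs once through its simplex. Writing $\mathbb E_t$ for the average over $t$, we obtain
$$\|\rho_{i,t}\|^2=2,\qquad \mathbb E_t\,\rho_{i,t}=0,\qquad \mathbb E_t\langle\rho_{i,t},v\rangle^2\le\frac{2\|v\|^2}{p-1}.\tag{E.1}$$
Also $\langle\rho_{i,t},\rho_{i,t'}\rangle\le0$ for $t\ne t'$.

Define a measure $\nu$ of total mass $3p$ as follows. For each label $i$, put mass $1-\vartheta$ at the *anchor* $a_i=(1+\varepsilon)u_i$, and mass $\vartheta/p$ at each point
$$x_{i,t}=a_i+\rho_{i,t}=y_{i,t}+\varepsilon u_i .$$

**Lemma 8.** *The unique nearest anchor to $x_{i,t}$ is $a_i$, and the codebook of anchors has $\nu$-cost $6p\vartheta$. Every codebook with $q$ points has $\nu$-cost at least*
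$$6p\vartheta+(3p-q)\Lambda,\qquad\text{where }\Lambda=\vartheta\varepsilon+\frac{1-\vartheta}4\ge0.0075 .$$

*Proof.* The squared distance from $x_{i,t}$ to $a_i$ is $2$. It is at least $2+2\varepsilon$ to the other anchors of its line, and at least $4$ to all remaining anchors. This proves the first sentence.

Set $\alpha=1/4$ on the anchors and $\alpha=2+\varepsilon$ on the other points. Define
$$\Phi(z)=\int\big(\alpha(x)-\|x-z\|^2\big)_+\,d\nu(x).$$
For any codebook $\mathcal C$,
$$\min_{z\in\mathcal C}\|x-z\|^2\ge\alpha(x)-\sum_{z\in\mathcal C}\big(\alpha(x)-\|x-z\|^2\big)_+ .$$
Since $\int\alpha\,d\nu=6p\vartheta+3p\Lambda$, it suffices to prove $\Phi(z)\le\Lambda$ for every $z$.

*Case 1: $z=a_i+v$ with $\|v\|\le1/2$.* The anchors contribute $(1-\vartheta)(1/4-\|v\|^2)$. Points whose line misses $i$ are at distance at least $3/2$ from $z$ and contribute nothing.

Consider the line of slope $t$ through $i$, and put $\beta=\langle\rho_{i,t},v\rangle$. Then $\|x_{i,t}-z\|^2\ge2-2\beta$. For either other label $j$ on the line,
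$$\|x_{j,t}-z\|^2=\|\rho_{i,t}+\varepsilon(u_j-u_i)-v\|^2\ge2+2\varepsilon-2\beta .$$
The three integrands therefore sum to at most
$$(\varepsilon+2\beta)_++2(2\beta-\varepsilon)_+\le\varepsilon+2\beta+3\beta^2/\varepsilon .$$
By (E.1), the average of this over $t$ is at most $\varepsilon+0.03\|v\|^2$. Since $1-\vartheta\ge0.03$, we get $\Phi(z)\le\Lambda$.

*Case 2: $z$ is farther than $1/2$ from every anchor.* The anchors contribute nothing. Call a line *active* if one of its three points contributes. Its vertex sum $y$ then satisfies
$$\|y-z\|^2\le(\sqrt{2+\varepsilon}+\varepsilon)^2\le2.05.\tag{E.2}$$

Suppose that at least 800 lines are active, and let $f_i$ be the fraction of them containing $i$. If two lines share $h$ labels, their sums satisfy $\|y-y'\|^2\ge2(3-h)$. Averaging over independent uniform active lines gives
$$2.05\ge\mathbb E\|y-z\|^2\ge\tfrac12\mathbb E\|y-y'\|^2\ge3-\sum_if_i^2 .$$
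Since $\sum_if_i=3$, some $f_i$ is at least $1/4$.

Thus at least 200 active lines pass through one label $i$. Their vectors $\rho_{i,t}$ have pairwise nonpositive inner products, so their mean has norm at most $\sqrt{2/200}=0.1$. Put $w=z-u_i$, so that $\|w\|\ge0.49$. The average of $\|y-z\|^2$ over these lines is at least
$$2-0.2\|w\|+\|w\|^2>2.14,$$
which contradicts (E.2).

Fewer than 800 lines are therefore active, and $\Phi(z)\le2400(2+\varepsilon)/p\le0.005\le\Lambda$. ∎

### E.2 The First Block

Assume for now that $n\ge3$. Let $I$ be uniform on $\{1,\dots,n\}^M$. We construct $X_1$ and an approximation $Y_1$, both functions of $(I_1,I_2)$, with the following properties.

1. The label $I_1$ is the index of an optimal $n$-point quantizer of $X_1$. Using only $n-j$ codewords increases the distortion by at least $j/(200n)$.
2. $X_1$ has at least $n/34$ separated components.
3. $\mathbb E\|X_1-Y_1\|^2\le C/k^2$, and $(Y_1,I_2)$ takes at most $0.4n^2$ values.

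**The case $k<2\cdot10^8$.** Partition the $n$ labels into groups of size 3, 4 or 5. Realize each group as a separated component of consecutive integers along $\mathbf e$, and let $Y_1$ be the midpoint of the group. Property 1 follows from the grid bound in Appendix C.1. The number of groups lies between $n/5$ and $n/3$, and $\|X_1-Y_1\|\le2$. This gives properties 2 and 3.

**The case $k\ge2\cdot10^8$.** Choose an odd $p\in[k/200,k/100]$. Take $\lfloor0.97n/(3p)\rfloor$ separated copies of the configuration in Appendix E.1. Each fits in $\mathbb R^b$, and together they use between $0.94n$ and $0.97n$ values of $I_1$. Make every remaining value a separated atom, on which $Y_1=X_1$. This gives property 2.

Mark $p\lfloor0.97n/p\rfloor$ values of $I_2$, and assign equally many of them to each slope. The marked fraction $\vartheta$ lies in $[0.96,0.97]$. When $I_1$ is the label $i$ of one of the copies, define, in the coordinates of that copy,
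$$(X_1,Y_1)=\begin{cases}(x_{i,t},\,y_{i,t})&\text{if }I_2\text{ is marked with slope }t,\\(a_i,\,a_i)&\text{if }I_2\text{ is unmarked.}\end{cases}$$

Each copy then carries the measure $\nu/n$. Every separated atom needs a codeword, so summing Lemma 8 over the copies proves property 1.

We have $\|X_1-Y_1\|\le\varepsilon\le C/k$. At least $0.9n^2$ pairs $(I_1,I_2)$ fall under the first case, and the map to $(Y_1,I_2)$ merges them in threes. At most $0.4n^2$ values remain, which proves property 3.

### E.3 The Remaining Blocks

For $m\ge2$, let block $m$ consist of $n$ separated atoms indexed by $I_m$. On the event $I=(1,\dots,1)$, attach a tail in each of these blocks, using the *same* variable $W$. Take
$$\gamma=10^{-6}/n,\qquad S=\lfloor K/2\rfloor-\lfloor0.4K\rfloor\ge K/20 .$$
Let $Q$ quantize every block by its label. Then $\mathrm U(Q)=1$.

**Optimality.** Consider a competitor with sizes $n'_m$ and $\prod_mn'_m\le K$. Separation forces $n'_m\ge n$ for $m\ge2$. Hence $n'_1=n-j$ with $j\ge0$, and $n'_1\ge n/34$ by property 2. It follows that
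$$\sum_{m\ge2}(n'_m-n)\le n\Big(\prod_{m\ge2}\frac{n'_m}n-1\Big)\le n\Big(\frac n{n'_1}-1\Big)\le34j .$$
By Lemma 6, these extra codewords gain at most $544\gamma j\le j/(200n)$. By property 1, block 1 loses at least that much. So $Q$ is fixed-size optimal.

**The ratio.** Lemma 6 gives
$$\mathcal E^*_{\rm PQ}(K)\ge(M-1)\gamma S/2\ge cMK/n .$$
The vector $(Y_1,X_2,\dots,X_M)$ takes at most $\lfloor0.4K\rfloor+S=\lfloor K/2\rfloor$ values. By property 3, $\mathcal E^*_{\rm VQ}(\lfloor K/2\rfloor)\le C/k^2$. This proves the lower bound for $n\ge3$.

### E.4 Binary Subcodebooks

Let $n=2$ and $M\ge3$. Put $X_1=I_1\mathbf e$ and $X_2=I_2\mathbf e$. Construct the blocks $m\ge3$ as in Appendix E.3, with $S=K/4$.

If $j$ of the first two blocks receive a single codeword, they lose $j/4$. The other blocks then receive at most $2(2^j-1)\le3j$ extra codewords and gain at most $48\gamma j$. Quantization by labels is therefore fixed-size optimal, with distortion at least $(M-2)\gamma S/2\ge cMK$.

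Replacing the first two blocks by their means gives a vector quantizer with $K/4+S=K/2$ values and distortion $1/2$. Since $k\le2$, this proves the bound.

If $n=M=2$, only a positive absolute lower bound is needed. Take independent blocks, each uniform on $\{(\pm1\pm0.1)\mathbf e\}$. The optimal product quantizer of size four has two codewords per block, $\mathrm U=1$, and distortion $0.02$.

All these sources are finitely supported, and rescaling places them in $[-1,1]^d$. ∎

## Appendix F. Relationship to Earlier Work

**High-resolution theory.** The closest precedent for Theorem 1 is the decomposition of the VQ advantage into space-filling, shape and memory terms by Lookabaugh and Gray [LG89]; see also [GN98]. That analysis concerns regular densities at high rate.

It also suggests the coefficient $1+b/2$. For a block density $p$, the optimal point density is $q\propto p^{b/(b+2)}$. The high-resolution formulas give an entropy deficit $\mathrm{KL}(p\|q)$ and a rate penalty of $(1+b/2)\mathrm{KL}(p\|q)$ relative to entropy-constrained quantization. Theorem 1 establishes this coefficient at finite rate for arbitrary sources, and identifies the correction needed in that generality. To our knowledge, this bound and the order in Theorem 4 are new.

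**Other guarantees.** Ziv [Ziv85] bounds the loss of dithered uniform SQ for arbitrary sources when the output is entropy coded. Our quantizers are optimized for the source, undithered, and charged their nominal rate. Liberty, Padaki and Ingber [LPI26] give optimality certificates within the PQ family under a Gaussian cost model. Reyhanian and Wiskott [RW26] report an empirical association between perplexity and reconstruction quality.

**Techniques.** Adding and deleting codewords is a standard way to study optimal quantizers [GL00, GLP12]. Levrard studied margin conditions for quantization [Lev15] and showed that optimality limits the mass near the boundary between two codewords [Lev18]. Lemma 7 is a whole-cell bound in the same spirit. Lemma 8 uses linear-programming duality for clustering, as in [ABC+15], and its sums of unit vectors resemble the graph instances of [ACKS15].

## Appendix G. Limitations

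The results concern squared error, fixed blocks of equal dimension, and exactly optimal codebooks. They do not cover learned projectors or prescribed scalar levels.

The constants are not optimized. At one bit per coordinate, as in the main VQ and PQ experiments of [FMY+26], Theorem 1(a) is numerically vacuous. The extremal sources are designed to be worst cases, and we make no claim that trained latent distributions resemble them.

We do not claim that the logarithmic factor in Proposition 3, the exponent in Theorem 1(c), or the bound in Theorem 4(b) is optimal.
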